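# A Short Proof of the Local Kolmogoroff Condition for Approximation With Constraints

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short, self-contained proof of the main theorem of Warth [1, Theorem 5]. An element of a normed linear space is approximated by a differentiable family whose parameter lies in a Banach space. The parameter is subject to a smooth operator equation and to compact families of smooth inequalities. The theorem says that a best approximation with a regular parameter also solves the linearized problem, and so satisfies the local Kolmogoroff condition. We add no assumption to those of [1].

Earlier versions were obtained in [2] for linear equality constraints and in [3] for the uniform norm. The proof in [1] first estimates the inequalities separately near the active indices and away from them. It then takes from [4] a maximum principle and two lemmas on generalized variations.

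The very short proofs of the multiplier rule in [5, 6] are finite dimensional. Infinitely many constraints in Banach spaces are treated in [7], where the constraints must be Fréchet differentiable, and in [8], where the objective must be Gâteaux differentiable. Neither is assumed in [1]. The shortest earlier route to the full theorem that we know of passes through the theorem of Ljusternik and Graves [9, 10]. Its usual proof [11, Theorem 1.5] involves two successive approximations, one for the open mapping theorem and one for the nonlinear equation.

Our proof consists of Lemma 1 and Theorem 2. The equation is solved by a single bisection: a ball whose center has a small residual contains such a ball of half the radius. The inequalities are settled by one passage to the limit, with no uniform estimate and no splitting of the index set. The objective needs only the triangle inequality. We quote Baire's theorem, the mean value theorem and the Hahn–Banach theorem. No multiplier rule, variational principle, or open mapping, implicit function or fixed point theorem is used.

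The underlying ideas are classical, and only their reduction to this short argument is claimed here. The correction step is that of [9, 10]. It is known from Pták [12] and Dontchev [13] that approximate solutions suffice in such iterations, and our nested balls are an instance of Pták's induction method. The passage to a strictly feasible direction goes back to Mangasarian and Fromovitz [14]. Limits of indices are a standard device in semi-infinite programming (compare [7, Proposition 3.5]). For the final Hahn–Banach step see [15].

Sections 4 and 5 recover the other two theorems of [1], one of them under a necessary condition that is tacit there. These sections and the examples in Section 6 are not needed for the main proof.

## 2. Feasible Directions

All linear spaces are real. Let $E$ and $Z$ be Banach spaces, $M_0\subset E$ an open set, $I$ a finite set, and $\Gamma_j$ $(j\in I)$ compact topological spaces. For mappings $p\colon E\to Z$ and $g_{\tau,j}\colon E\to\mathbb R$ put

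$$M=\{x\in M_0:\ p(x)=0,\ \ g_{\tau,j}(x)\le 0\ \ (\tau\in\Gamma_j,\ j\in I)\}.$$

Fix $x_0\in M$. A pair $(\tau,j)$ is *active* if $g_{\tau,j}(x_0)=0$, and $I_0$ is the set of those $j$ that occur in an active pair. The closed ball in $E$ with center $x$ and radius $r\ge0$ is written $B(x,r)$. Gâteaux derivatives are understood to be continuous linear mappings.

Throughout we assume that $x_0$ has a neighborhood $U$ with the following properties.

(a) For $j\in I$ the mapping $(\tau,x)\mapsto g_{\tau,j}(x)$ is continuous on $\Gamma_j\times U$.

(b) For $j\in I_0$ each $g_{\tau,j}$ is Gâteaux differentiable on $U$, and $(\tau,x,h)\mapsto g'_{\tau,j}(x)h$ is continuous on $\Gamma_j\times U\times E$.

(c) $p$ is Gâteaux differentiable on $U$, and $p'$ is continuous at $x_0$ in the operator norm.

These are the conditions (D), (D1) and (D2) of [1], except that continuity of $p'$ is required only at $x_0$. We write $A=p'(x_0)$.

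**Definition.** The linearized feasible set is the convex cone

$$E(x_0)=\{h\in E:\ Ah=0,\ \ g'_{\tau,j}(x_0)h\le0\ \text{ for all active }(\tau,j)\}.$$

A direction $h\in E(x_0)$ is *strict* if all these inequalities are strict. The point $x_0$ is *regular* if $A$ is surjective and there is a strict direction $h_0$.

This is the regularity condition of [1], since the active indices in each $\Gamma_j$ form a compact set.

**Lemma 1.** *If $A$ is surjective and $h$ is strict, then for small $t>0$ there are points $x_t\in M$ with $x_t=x_0+th+o(t)$.*

*Proof. The equation.* By Baire's theorem the closure of $A[B(0,1)]$ has an interior point. Being convex and symmetric, it contains a ball $\{\|z\|\le2\delta\}$ with $\delta>0$. Shrink $U$ to a ball about $x_0$, contained in $M_0$, on which $\|p'(x)-A\|\le\delta/2$. The mean value inequality gives

$$\|p(x+u)-p(x)-Au\|\le\tfrac{\delta}{2}\|u\|\qquad(x,\ x+u\in U).\tag{1}$$

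In particular $p$ is continuous on $U$.

Call a ball $B(x,r)\subset U$ *good* if $\|p(x)\|\le\delta r$. For a good ball, $-p(x)$ lies in the closure of $A[B(0,r/2)]$. So there is a $u$ with $\|u\|\le r/2$ and $\|p(x)+Au\|\le\delta r/4$, and (1) yields $\|p(x+u)\|\le\delta r/2$. Thus $B(x,r)$ contains the good ball $B(x+u,r/2)$. Repeating this, we obtain nested balls that shrink to a point, while the values of $p$ at their centers tend to $0$. Hence *every good ball contains a zero of $p$.*

Since $p(x_0)=0$ and $Ah=0$, the number $r_t=\|p(x_0+th)\|/\delta$ is $o(t)$. For small $t$ the ball $B(x_0+th,r_t)$ lies in $U$ and is therefore good. Let $x_t$ be a zero of $p$ in it.

*The inequalities.* Suppose $x_t\notin M$ for arbitrarily small $t$. Since $I$ is finite, there are a fixed $j$, a sequence $t\to0$ and indices $\tau_t\in\Gamma_j$ with $g_{\tau_t,j}(x_t)>0$. Along a subnet $\tau_t$ converges to some $\tau$. By (a) we have $g_{\tau,j}(x_0)\ge0$, so $(\tau,j)$ is active and (b) applies. As $g_{\tau_t,j}(x_0)\le0$, the mean value theorem provides points $\xi_t$ between $x_0$ and $x_t$ with

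$$0<\frac{g_{\tau_t,j}(x_t)-g_{\tau_t,j}(x_0)}{t}=g'_{\tau_t,j}(\xi_t)\,\frac{x_t-x_0}{t}\ \longrightarrow\ g'_{\tau,j}(x_0)h<0 .$$

This is a contradiction. ∎

## 3. The Local Kolmogoroff Condition

Let $T$ be a normed linear space, let $w\in T$, and let $F\colon E\to T$ be Fréchet differentiable at $x_0$. Put $v_0=F(x_0)$ and

$$\Sigma_{w-v_0}=\{l\in T^*:\ \|l\|\le1,\ \ l(w-v_0)=\|w-v_0\|\}.$$

**Theorem 2** ([1, Theorem 5]). *Assume* (a)–(c). *If $x_0$ is regular and $v_0$ is a best approximation to $w$ from $F[M]$, then $0$ is a best approximation to $w-v_0$ from $F'(x_0)[E(x_0)]$. Moreover there is an $l_0\in\Sigma_{w-v_0}$ with $l_0(F'(x_0)h)\le0$ for all $h\in E(x_0)$. In particular*

$$\min\{l(F'(x_0)h):\ l\in\Sigma_{w-v_0}\}\le0\qquad(h\in E(x_0)).$$

*Proof.* Write $y=w-v_0$, and suppose $\|y-F'(x_0)h\|<\|y\|$ for some $h\in E(x_0)$. Adding a small positive multiple of $h_0$ preserves this inequality and makes $h$ strict. For small $t$ the points $x_t\in M$ of Lemma 1 then satisfy

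$$\begin{aligned}\|w-F(x_t)\|&=\|y-tF'(x_0)h\|+o(t)\\&\le(1-t)\|y\|+t\,\|y-F'(x_0)h\|+o(t)<\|y\|,\end{aligned}$$

which is impossible. This proves the first assertion.

The distance $d$ from the convex cone $C=F'(x_0)[E(x_0)]$ is a sublinear function on $T$, and we have just shown that $d(y)=\|y\|$. By the Hahn–Banach theorem there is a linear functional $l_0\le d$ with $l_0(y)=d(y)$. From $d\le\|\cdot\|$ we get $l_0\in\Sigma_{w-v_0}$. From $d=0$ on $C$ we get $l_0\le0$ on $C$. ∎

As usual, one may write min instead of inf because $\Sigma_{w-v_0}$ is weak\* compact. The proof applies unchanged if $x_0$ is only a local minimum of $\|w-F(x)\|$ on $M$.

## 4. The Convex Hull Theorem

The functional $l_0$ also gives [1, Theorem 6]. The spanning assumption made there is not needed. On the other hand, we state the condition $Ae_i=0$. It is used tacitly in the proof in [1] and cannot be omitted (Example 3).

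**Theorem 3.** *Under the assumptions of Theorem 2 let $e_1,\dots,e_n\in\ker A$. Then $0\in\mathbb R^n$ is a convex combination of the vector $a=(l_0(F'(x_0)e_i))_i$ and finitely many vectors $b_{\tau,j}=-(g'_{\tau,j}(x_0)e_i)_i$ with $(\tau,j)$ active, in which $a$ has positive weight.*

*Proof.* Give all these vectors an additional coordinate by putting $e_0=h_0$. They form a compact subset of $\mathbb R^{n+1}$, so their convex hull is compact. If it missed $0$, some $c\in\mathbb R^{n+1}$ would have positive scalar product with each of them. Then $h=\sum c_ie_i$ would lie in $E(x_0)$ and satisfy $l_0(F'(x_0)h)>0$, contrary to Theorem 2.

So $0$ is a convex combination of the extended vectors. The additional coordinate of every $b_{\tau,j}$ is positive, hence $a$ has positive weight. Now delete this coordinate. ∎

## 5. The Maximum Principle

The multiplier rule from which [1] derives its main theorem follows from Lemma 1 by one separation. For $j\in I_0$ let $G_j'(x_0)h$ be the maximum of $g'_{\tau,j}(x_0)h$ over those $\tau$ for which $(\tau,j)$ is active.

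Let $f\colon E\to\mathbb R$. We call $q\colon E\to\mathbb R$ a *variation* of $f$ at $x_0$ if $q(h)<0$ and $x_t=x_0+th+o(t)$ together imply $f(x_t)<f(x_0)$ for small $t>0$. This is the $H(E)$-variation with respect to $(-\infty,0)$ of [1].

**Theorem 4** ([1, Theorem 3]). *Assume* (a)–(c). *Let $x_0$ be a local minimum of $f$ on $M$, and let $q$ be a convex variation of $f$ at $x_0$. Then there are numbers $\lambda\ge0$, $\lambda_j\ge0$ $(j\in I_0)$ and a linear, not necessarily continuous, functional $\phi$ on $Z$, not all zero, such that*

$$\lambda q(h)+\sum_{j\in I_0}\lambda_jG_j'(x_0)h+\phi(Ah)\ge0\qquad(h\in E).\tag{2}$$

*If $x_0$ is regular, then $\lambda>0$.*

*Proof.* If $A$ is not surjective, take $\lambda=\lambda_j=0$ and a functional $\phi\ne0$ that vanishes on $A[E]$.

Otherwise put $Q(h)=(q(h),(G_j'(x_0)h)_{j\in I_0})\in\mathbb R^m$, where $m=1+|I_0|$, and consider the convex set

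$$K=\{(s,Ah)\in\mathbb R^m\times Z:\ h\in E,\ s>Q(h)\text{ in every coordinate}\}.$$

By Lemma 1 and the minimality of $x_0$ we have $0\notin K$. If $s>Q(0)$, then $K-(s,0)$ is absorbing, because $A$ is surjective and finite convex functions are continuous on lines. The algebraic separation theorem therefore gives a nonzero linear functional $(\lambda,(\lambda_j),\phi)$ that is nonnegative on $K$. Letting one coordinate of $s$ tend to $+\infty$ shows that $\lambda,\lambda_j\ge0$. Letting $s$ decrease to $Q(h)$ gives (2).

Suppose $x_0$ is regular and $\lambda=0$. Then (2) with $h=h_0$ forces all $\lambda_j$ to vanish. Hence $\phi\ge0$ on $A[E]=Z$, so $\phi=0$ as well, a contradiction. ∎

## 6. Examples

**Example 1.** *Some form of Ljusternik's theorem is unavoidable.* Assume (c), let $A$ be surjective, and let $M=p^{-1}(0)$. The statement of Theorem 2 by itself implies

$$\liminf_{t\to0+}\ t^{-1}\operatorname{dist}(x_0+th,M)=0\qquad(h\in\ker A).$$

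Indeed, suppose that $B(x_0+th,\varepsilon t)$ misses $M$ for $0<t<2\alpha$, where $\varepsilon,\alpha>0$. Then $\varepsilon<\|h\|$, since $x_0\in M$. The norm

$$N(u)=\inf_{s\in\mathbb R}\big(|s|+\|u-sh\|/\varepsilon\big)$$

satisfies $\|u\|/\|h\|\le N(u)\le\|u\|/\varepsilon$ and $N(h)=1$. Take $T=(E,N)$, $F=\mathrm{id}$ and $w=x_0+\alpha h$.

If $N(w-x)<\alpha$, then $\|x_0+(\alpha-s)h-x\|<\varepsilon(\alpha-|s|)$ for some $s$. Taking $t=\alpha-s$, we see that $x\notin M$. So $x_0$ is a best approximation to $w$. But $w-x_0$ is a nonzero element of $E(x_0)$, which contradicts Theorem 2. Thus every proof of that theorem also produces zeros of $p$ as in Lemma 1, at least along a sequence $t\to0$.

**Example 2.** *Condition* (b) *does not imply Fréchet differentiability.* On $E=L_1[0,1]$ let $g(x)=\int\sin x$. By dominated convergence $g'(x)h=\int h\cos x$ exists and is continuous in $(x,h)$. If $x$ is $\pi$ times the characteristic function of a set of small positive measure, then $g(x)=0$ and $g'(0)x=\|x\|$. So $g$ is not Fréchet differentiable at $0$, and this constraint lies outside the standing assumptions of [7].

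**Example 3.** *The condition $Ae_i=0$ in Theorem 3 is necessary.* Let $E=\mathbb R^2$, $T=Z=\mathbb R$, $w=1$, and

$$F(\xi,\eta)=\xi,\qquad p(\xi,\eta)=\eta,\qquad g(\xi,\eta)=\xi-2\eta.$$

The point $x_0=0$ is regular and optimal. For $e_1=(1,1)$ the element $F'(x_0)e_1$ spans $F'(x_0)[\ker A]$, as required in [1], but $a=b=1$.

**Example 4.** *The functional in Theorem 4 may have to be discontinuous.* Let $E=Z=\ell_2$, $p(x)=(x_n/n)_n$ and $f(x)=q(x)=\sum x_n/n$, with no inequalities. Then $M=\{0\}$. By (2), $\phi$ takes the value $-\lambda$ at every standard basis vector. If $\phi$ is continuous, this forces $\lambda=0$ and $\phi=0$.
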